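# The Number of Principal Components in a Stable Winner-Take-All Network with Gaussian Input

Claude

*Autonomous unpublished manuscript*

**Abstract**—*A layer of n winner-take-all units, in which the weight vector nearest to the input moves toward it, is studied for Gaussian input. At every stable equilibrium the weights span exactly the first d eigenvectors of the input correlation matrix, for some d. For an arbitrary spectrum, d is bounded above and below in terms of the winning probabilities of the units. For networks of minimal error these bounds give the growth of d under two kinds of spectral decay. If the eigenvalues decay like a stretched exponential, d is asymptotically the number predicted by rate-distortion theory. If they decay like j⁻ᵇ with b > 1, then d has order log n, but it exceeds the predicted value (2/b) log n by a constant factor. This disproves a conjecture of Luschgy and Pagès on the dimension of optimal quantizers, in particular for Brownian motion. The results concern equilibria. Convergence of the stochastic learning rule is not addressed.*

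**Keywords**—Competitive learning, Winner-take-all, Hebbian learning, Karhunen-Loève transform, Vector quantization, Critical dimension.

## INTRODUCTION

A linear layer with $M$ outputs, trained by the Generalized Hebbian Algorithm (GHA), learns the first $M$ eigenvectors of the input correlation matrix (Sanger, 1989). In a winner-take-all layer, only one unit responds to each input and only that unit learns (Grossberg, 1976; Kohonen, 1982). Sanger noticed that the two kinds of network can develop similar receptive fields. He suspected a close relation between them, and perhaps a formal equivalence (Sanger, 1989, sections 6.2 and 7.3). To make the relation precise, one must say which input directions a winner-take-all layer learns, and how many.

For Gaussian input, the first question has been answered for the network of least error: its weights span a leading eigenspace (Tarpey, Li, & Flury, 1995; Luschgy & Pagès, 2002). The second question is harder, because the dimension $d$ of that eigenspace is not set by the designer. It is known as the *critical dimension* of the optimal quantizer.

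Rate-distortion theory suggests an answer. A layer of $n$ units transmits at most $\log n$ nats. An ideal code spends this rate on the eigenvalues above a certain "water level" and ignores the others. For eigenvalues of order $j^{-b}$, about $(2/b)\log n$ of them lie above that level. Luschgy and Pagès (2004) proved that $d$ is asymptotically at least $b^{-1/(b-1)}$ times this number. They conjectured that $d\sim(2/b)\log n$, and computations for Brownian motion appeared to agree (Pagès & Printems, 2005; Luschgy, Pagès, & Wilbertz, 2010). We know of no earlier upper bound other than $d\le n-1$. Estimates of the coding error cannot supply one, since a direction may be used by very few units and have almost no effect on the error.

We show that, for Gaussian input, every stable equilibrium spans a leading eigenspace, and we locate its cutoff in terms of the winning probabilities. For optimal networks with a power-law spectrum this proves that $d$ has order $\log n$. We then show that the conjectured constant is too small for every $b>1$. The reason is that an optimal network must also serve the rare inputs of unusually small amplitude. These are resolved more finely than typical inputs, and they bring additional eigenvectors into use.

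## 1. WINNER-TAKE-ALL ALGORITHM

Let the input be $x=\sum_{j\le N}x_je_j$, where $N\le\infty$, the $e_j$ are orthonormal, and the $x_j$ are independent centered Gaussian variables. Their variances satisfy $\lambda_1\ge\lambda_2\ge\dots>0$ and $\sum_j\lambda_j<\infty$. The correlation matrix is $Q=\mathrm{diag}(\lambda_j)$. Logarithms are natural.

The network has $n\ge2$ distinct weight vectors $w_1,\dots,w_n$. The unit nearest to $x$ wins and is updated by

$$w_i\leftarrow w_i+\gamma(t)(x-w_i).\tag{1}$$

This is stochastic gradient descent on the error

$$\mathcal D=E\min_i|x-w_i|^2.\tag{2}$$

Let $V_i$ be the set of inputs for which unit $i$ wins, and let $p_i=P(V_i)>0$. Write $p_{\min}$ and $p_{\max}$ for the extreme values, and put $H=\sum_ip_i\log(1/p_i)$.

The network is at *equilibrium* if $w_i=E[x\mid V_i]$ for every $i$. An equilibrium is *stable* if the second derivative of $\mathcal D$ along every line through it is nonnegative. This includes every local minimum with distinct weights.

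**Theorem 1:** *At a stable equilibrium the weights span $e_1,\dots,e_d$ for some $1\le d\le n-1$. If $Q$ has repeated eigenvalues, this holds for a suitable choice of eigenvectors.*

The winner is therefore determined by the outputs of a trained GHA layer of width $d$. To locate $d$, define

$$R(\theta)=\frac12\sum_j\log^+\frac{\lambda_j}{\theta}.\tag{3}$$

This is the rate of the ideal code with water level $\theta$ (Cover & Thomas, 2006).

**Theorem 2:** *At every stable equilibrium,*

$$R(6\lambda_d)\le\log\frac1{p_{\min}}+2\log\Big(d+\log\frac2{p_{\min}}\Big)+6.\tag{4}$$

*If $d<N$, then also*

$$H\le R(\lambda_{d+1}/6)+3.\tag{5}$$

When the units win about equally often, both $H$ and $\log(1/p_{\min})$ are close to $\log n$. The cutoff then lies within a factor of 6 of the water level for approximately that rate.

Call a stable equilibrium *swap-optimal* if $\mathcal D$ cannot be lowered by moving a single weight vector to an arbitrary new position. Global minimizers of $\mathcal D$ exist and have distinct weights (Luschgy & Pagès, 2002), so they are swap-optimal.

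**Theorem 3:** *Let $N=\infty$. The following statements hold as $n\to\infty$, uniformly over swap-optimal networks with $n$ units.*

*(a) If $\log(1/\lambda_j)\sim\mu j^\alpha$ with $\mu,\alpha>0$, then*

$$d\sim\Big(\frac{2(\alpha+1)}{\mu\alpha}\log n\Big)^{1/(\alpha+1)}.$$

*(b) Suppose that $\lambda_j$ is regularly varying with index $-b$, where $b>1$; for example, $\lambda_j=j^{-b}$. There is a $\delta_b>0$, depending only on $b$, such that for all large $n$*

$$(1+\delta_b)\,\frac2b\log n\ \le\ d\ \le\ \big(6^{1/b}+o(1)\big)\,\frac2b\log n.\tag{6}$$

In case (a), $d$ is asymptotic to the number of eigenvalues above the water level at rate $\log n$. In case (b) that number is $(2/b+o(1))\log n$, so the left inequality of (6) disproves the conjecture.

## 2. PROOF OF THEOREM 1

For any vector $a$, put $\ell_a(x)=a\cdot x-|a|^2/2$. Write $\ell_i=\ell_{w_i}$ and $\phi=\max_i\ell_i$. Then $V_i=\{\ell_i=\phi\}$ and $\mathcal D=E|x|^2-2E\phi$.

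For $i\ne k$, let $f_{ik}$ be the density of the Gaussian variable $\ell_i-\ell_k$, and define the measure

$$\omega_{ik}(A)=f_{ik}(0)\,P(A\cap V_i\cap V_k\mid\ell_i=\ell_k).$$

In finite dimensions this is Gaussian surface measure on the common face of $V_i$ and $V_k$, divided by $|w_i-w_k|$. It is symmetric in $i$ and $k$. We write $|\omega_{ik}|$ for its total mass. Since the weights are distinct, ties among three units have $\omega_{ik}$-measure zero.

We need two formulas. Each involves only finitely many linear functionals of $x$, so it is valid for $N=\infty$ as well. The first is Gaussian integration by parts:

$$E[x_j1_{V_i}]=\lambda_j\sum_k|\omega_{ik}|\,(w_{ij}-w_{kj}).\tag{7}$$

For the second, replace each $w_i$ by $w_i+th_i$. The first derivative of $E\phi$ is

$$\sum_iE[h_i\cdot(x-w_i-th_i)1_{V_i(t)}].$$

Differentiating again gives $-\sum_ip_i|h_i|^2$, together with a term from the motion of each face. This is the usual Hessian of the quantization error (see Fort & Pagès, 1995). Stability means that, for all $h_1,\dots,h_n$,

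$$\sum_{i<k}\int\big(h_i\cdot(x-w_i)-h_k\cdot(x-w_k)\big)^2\,d\omega_{ik}\le\sum_ip_i|h_i|^2.\tag{8}$$

Now give $\mathbb R^n$ the inner product $\langle v,v'\rangle=\sum_ip_iv_iv_i'$, and define the graph Laplacian

$$(Lv)_i=\frac1{p_i}\sum_k|\omega_{ik}|(v_i-v_k).$$

It is self-adjoint, and $\langle v,Lv\rangle=\sum_{i<k}|\omega_{ik}|(v_i-v_k)^2$.

Let $v^{(j)}=(w_{1j},\dots,w_{nj})$. At equilibrium, (7) says that

$$Lv^{(j)}=v^{(j)}/\lambda_j.$$

Vectors $v^{(j)}$ belonging to different eigenvalues are therefore orthogonal. We choose the basis within each eigenspace of $Q$ so that all of them are orthogonal. They are also orthogonal to the constants, so at most $n-1$ of them are nonzero. Call $e_j$ *used* if $v^{(j)}\ne0$. By orthogonality, the weights span exactly the used eigenvectors.

If $e_j$ is used, then $1/\lambda_j\le\|L\|$. If it is unused, then $x_j$ is independent of all the $\ell_i$. Taking $h_i=v_ie_j$ in (8) gives $\lambda_j\langle v,Lv\rangle\le\langle v,v\rangle$ for every $v$, so $\|L\|\le1/\lambda_j$.

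Every used eigenvalue is thus at least as large as every unused one. Listing the used vectors first within each eigenspace proves the theorem. ∎

We record a consequence. Put $\kappa_i=p_i^{-1}\sum_k|\omega_{ik}|$ and $\kappa=\max_i\kappa_i$. Testing $L$ on a coordinate vector gives $\kappa\le\|L\|$. The inequality $(v_i-v_k)^2\le2v_i^2+2v_k^2$ gives $\|L\|\le2\kappa$. Hence

$$\frac1{2\lambda_d}\le\kappa\le\frac1{\lambda_{d+1}},\tag{9}$$

where the right inequality applies if $d<N$.

## 3. PROOF OF THEOREM 2

From now on $x$ denotes the first $d$ input coordinates, and $Q$ their correlation matrix, unless $e_{d+1}$ is mentioned explicitly. Define the energy $\mathcal E(x)=x^TQ^{-1}x$.

By Jensen's inequality, $e^{s\cdot w_i}\le E[e^{s\cdot x}\mid V_i]\le e^{s^TQs/2}/p_i$. Taking $s=Q^{-1}w_i$ gives

$$\mathcal E(w_i)\le2\log(1/p_i).\tag{10}$$

The same argument shows that $E[\,|\xi|\mid V_i]\le\sqrt{2\log(2/p_i)}$ for every standard Gaussian variable $\xi$.

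### 3.1. Proof of (5)

Let

$$F_i(t)=P\big(\ell_i+t\ge\max_{k\ne i}\ell_k\big).$$

The defining condition describes a convex set of pairs $(x,t)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $F_i$ is log-concave. Moreover, $F_i(0)=p_i$ and $F_i'(0)=p_i\kappa_i$. By (9),

$$P(\phi-\ell_i\le t)=F_i(t)\le p_ie^{t/\lambda_{d+1}}\qquad(t\ge0).$$

Take $\sigma=(e/3)\lambda_{d+1}$ and integrate against $\sigma^{-1}e^{-t/\sigma}dt$. Since $\phi-\ell_i\le|x-w_i|^2/2$, we obtain

$$\frac{p_i}{1-e/3}\ge Ee^{-(\phi-\ell_i)/\sigma}\ge Ee^{-|x-w_i|^2/2\sigma}\ge e^{-\mathcal E(w_i)/2}\prod_{j\le d}\Big(1+\frac{\lambda_j}\sigma\Big)^{-1/2}.$$

At equilibrium, $\sum_ip_i\mathcal E(w_i)\le E\mathcal E(x)=d$. Also $1+\lambda_j/\sigma\le2\lambda_j/\sigma$ for $j\le d$. Taking logarithms and averaging with weights $p_i$ gives

$$H\le\frac12\sum_{j\le d}\log\frac{2e\lambda_j}{\sigma}+\log\frac1{1-e/3}\le R(\lambda_{d+1}/6)+3.$$

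### 3.2. Proof of (4)

Choose $i$ with $\kappa_i=\kappa$, and write $V,p,w$ for $V_i,p_i,w_i$. Put

$$\Delta_k=w_k-w,\qquad\omega=\sum_k\omega_{ik},\qquad K=d+\log(2/p).$$

The total mass of $\omega$ is $p\kappa$. We will show that stability forces a fixed fraction of this mass to lie near $w$, and that this is possible only if $p$ is small.

For a Lipschitz vector field $F$, the divergence theorem reads

$$\sum_k\int F\cdot\Delta_k\,d\omega_{ik}=E\big[(\operatorname{div}F-F\cdot Q^{-1}x)1_V\big].\tag{11}$$

On the face shared with unit $k$ we have $(x-w)\cdot\Delta_k=|\Delta_k|^2/2$. Take $F=x-w$. Since $w$ is the conditional mean, $E[(x-w)\cdot Q^{-1}x\mid V]\ge0$. Therefore

$$\sum_k|\Delta_k|^2|\omega_{ik}|\le2pd.\tag{12}$$

*The nearest neighbor is not too close.* Let $r_0=\min_k|\Delta_k|$, let $u$ be the unit vector toward a nearest neighbor, and put $T=u\cdot(x-w)$. Conditionally on $V$, the variable $r_0/2-T$ is nonnegative with mean $r_0/2$. Markov's inequality gives $P(|T|<r_0\mid V)\ge2/3$.

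Apply (11) to $F=u\max(-1,\min(1,T/r_0))$. Using the Cauchy-Schwarz inequality, (12) and (9), we find

$$\begin{aligned}\frac{2p}{3r_0}&\le\sum_k|\Delta_k||\omega_{ik}|+E\big[|u\cdot Q^{-1}x|1_V\big]\\&\le p\sqrt{2d\kappa}+p\sqrt{2\log(2/p)/\lambda_d}\ \le\ p\sqrt{6K\kappa}.\end{aligned}$$

Thus

$$2/r_0^2\le27K\kappa.\tag{13}$$

*Little face mass can lie near $w$.* Let $m$ be the number of eigenvalues greater than $6\lambda_d$. If $m=0$, the left side of (4) is zero and there is nothing to prove. Otherwise define the cylinder

$$Z=\Big\{x:\sum_{j\le m}(x_j-w_{ij})^2\le r^2\Big\},\qquad r^2=\frac{6m\lambda_d}{e}.$$

Apply the divergence theorem on $V\cap Z$ with $F=x-w$. The flux through $\partial Z$ is nonnegative, and $-(x-w)\cdot Q^{-1}x\le\mathcal E(w)/4$ for every $x$. By (10),

$$\tfrac12r_0^2\,\omega(Z)\le\big(d+\mathcal E(w)/4\big)P(Z)\le KP(Z).$$

Combining this with (13) gives

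$$\omega(Z)\le27K^2\kappa P(Z).\tag{14}$$

*Stability requires face mass near $w$.* In (8), move only unit $i$, in direction $e_j$. This gives $\int(x_j-w_{ij})^2d\omega\le p$. Sum over $j\le m$ and use (9):

$$\omega(Z^c)\le\frac{mp}{r^2}=\frac{ep}{6\lambda_d}\le\frac e3\,p\kappa.$$

Hence $\omega(Z)\ge(1-e/3)p\kappa$, and (14) yields $p\le290K^2P(Z)$.

A ball of radius $r$ in $\mathbb R^m$ has volume at most $(2\pi er^2/m)^{m/2}$. Bounding the Gaussian density by its maximum gives

$$P(Z)\le\prod_{j\le m}(6\lambda_d/\lambda_j)^{1/2}=e^{-R(6\lambda_d)}.$$

Since $\log290<6$ and $p\ge p_{\min}$, this proves (4). ∎

## 4. OPTIMALITY

We now show that the units of a swap-optimal network win about equally often. Let

$$G(a)=E(\ell_a-\phi)_+$$

be the gain in $E\phi$ from inserting an extra unit at $a$. Here $a$ may be any vector of the full input space.

**Lemma 1:** *Consider a swap-optimal network with $d<N$, and put $\rho=\lambda_1/\lambda_{d+1}$. For all $a$ and $i$,*

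$$G(a)\le4\lambda_1p_{\min}\log(1/p_{\min}),\tag{15}$$

$$|\log(np_i)|\le\log\big(48\rho\log(24\rho n)\big).\tag{16}$$

*Proof.* For any $k\ne i$, deleting unit $i$ lowers $E\phi$ by at most

$$E[(\ell_i-\ell_k)1_{V_i}]=\tfrac12p_i|w_i-w_k|^2\le4\lambda_1p_i\log(1/p_{\min}),$$

where we used (10). Reinserting the unit at $a$ gains at least $G(a)$. Swap-optimality, applied to the least probable unit, proves (15).

Next take $a=w_k+\sqrt{\lambda_{d+1}}\,e_{d+1}$, where $p_k=p_{\max}$. On $V_k$ we have $\ell_a-\phi=\lambda_{d+1}(\xi-1/2)$, with $\xi$ standard Gaussian and independent of $V_k$. Since $E(\xi-1/2)_+>1/6$, inequality (15) gives

$$p_{\max}\le24\rho\,p_{\min}\log(1/p_{\min}).$$

Using $p_{\max}\ge1/n$ and $\log y\le\sqrt y$, we get $\log(1/p_{\min})\le2\log(24\rho n)$. Thus $p_{\max}/p_{\min}\le48\rho\log(24\rho n)$. This proves (16), because $p_{\min}\le1/n\le p_{\max}$. ∎

We can now prove all of Theorem 3 except the left inequality of (6). First, $d\to\infty$ as $n\to\infty$. Otherwise (16) would force $H\to\infty$ along a sequence with bounded $d$, contrary to (5).

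For fixed $t>0$, comparing (3) with an integral gives

$$R(t\lambda_d)\sim\begin{cases}\dfrac{\mu\alpha}{2(\alpha+1)}\,d^{\alpha+1}&\text{in case (a)},\\[2ex]\dfrac b2\,t^{-1/b}\,d&\text{in case (b)}.\end{cases}\tag{17}$$

In case (b), passage to the integral is justified by Potter's bounds for regularly varying sequences (Bingham, Goldie, & Teugels, 1987).

We have $\log\rho=O(d^\alpha)$ in case (a) and $\log\rho=O(\log d)$ in case (b). In both cases $\log\rho+\log d=o(R(6\lambda_d))$. Substituting (16) first into (4) and then into (5), we obtain

$$R(6\lambda_d)\le(1+o(1))\log n,\qquad R(\lambda_{d+1}/6)\ge(1-o(1))\log n.$$

By (17), this proves part (a) and the upper bound in (6). It also shows that $d$ and $\log n$ are comparable in case (b), with constants depending only on $b$.

## 5. PROOF OF THE LOWER BOUND IN THEOREM 3

Assume case (b), and rescale the input so that $\lambda_{d+1}=1$. Then $Q\succeq I$ on $\mathbb R^d$. Put

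$$B=I-Q^{-1},\qquad\tau=\operatorname{tr}B,\qquad\Gamma=\log n-\tfrac12\log\det Q.$$

Regular variation gives $\tau\sim bd/(b+1)$, so $\tau\ge d/2$ for large $n$. By (17), $\frac12\log\det Q\sim bd/2$. It is therefore enough to find $\varepsilon=\varepsilon(b)>0$ such that $\Gamma<-\varepsilon d$ for large $n$.

Suppose instead that

$$\Gamma\ge-\varepsilon d\tag{18}$$

along a sequence of networks with $n\to\infty$. We will choose $\varepsilon$ so that this is impossible. Below, the positive constants $c,c_0,c_1,c_2,c_3$ depend only on $b$. All other parameters are fixed before $n$ is taken large.

Section 4 and (10) give

$$p_i=\frac{e^{o(d)}}n,\qquad\sup_aG(a)\le\frac{e^{o(d)}}n,\qquad\mathcal E(w_i)=O(d).\tag{19}$$

For $a,x\in\mathbb R^d$, define the scores

$$u_a(x)=\tfrac12\mathcal E(x)-\tfrac12|x-a|^2-\Gamma,\qquad g(x)=\max_iu_{w_i}(x).$$

Then $g=u_{w_i}$ on $V_i$, and $g-u_a=\phi-\ell_a$. A negative value of $g$ marks an input that is poorly represented.

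Let $P_s$ be the law $N(0,sQ)$, with density $f_s$. Let $\varphi_s$ be the density of $N(0,sI)$, and let $z$ denote a standard Gaussian vector. Direct substitution gives

$$f_s(x)e^{u_a(x)/s}=\frac1n\,e^{-\Gamma(1/s-1)}\varphi_s(x-a).\tag{20}$$

We also use a standard concentration bound. Let $\xi$ be standard Gaussian in dimension at most $2d$, and let $Y=\xi^TM\xi+v\cdot\xi$, with $\|M\|=O(1)$ and $|v|^2=O(d)$. Then

$$P(|Y-EY|\ge td)\le2e^{-ct^2d}\qquad(0<t\le1).\tag{21}$$

This follows from the Hanson-Wright inequality (Rudelson & Vershynin, 2013) and the Gaussian tail bound.

### 5.1. Insertion Along the Unused Eigenvector

**Lemma 2:** *Let $a$ be any random vector in $\mathbb R^d$ independent of $z$, and put $x=a+z$. Uniformly in the law of $a$ and in $t$,*

$$P\big(g(x)\le-t,\ u_a(x)\le-t\big)\le e^{-t+o(d)}.\tag{22}$$

*Proof.* First fix $a$, and consider $D=(\phi-\ell_a)_+$ under $P_1$. For an integer $1\le k\le\lceil\log n\rceil$, insert a unit at $a+\sqrt{2k}\,e_{d+1}$. It gains at least 1 whenever $D<k$ and $\sqrt{2k}\,x_{d+1}\ge2k+1$. These events are independent, and the second has probability at least $ck^{-1/2}e^{-k}$. By (19),

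$$P_1(D<k)\le e^{k+o(d)}/n.$$

It follows that

$$Ee^{-D}\le\frac1n+\sum_ke^{1-k}P_1(D<k)\le\frac{e^{o(d)}}n.$$

Now $D=\max(g,u_a)-u_a$. Equation (20) with $s=1$ converts the last bound into

$$E\exp\big(-\max(g,u_a)(a+z)\big)\le e^{o(d)}.$$

Average over $a$ and apply Markov's inequality. ∎

### 5.2. Poorly Represented Inputs Are Rare

**Lemma 3:** *If $0<\beta\le1/24$ and (18) holds with $\varepsilon\le\beta^2$, then for large $n$,*

$$P_1(g\le-2\beta^2d)\le e^{-c_0\beta^2d}.$$

*Proof.* Draw $x$ from $P_1$, and put $a=Bx+B^{1/2}z'$, where $z'$ is an independent standard Gaussian vector. A covariance calculation shows that $x-a$ is standard Gaussian and independent of $a$. Lemma 2 therefore applies to this joint law, which we call $P$.

Let $P'$ be the law obtained by changing the covariance of $z'$ to $(1+\beta)I$. The distribution of $x$ is unchanged, and

$$E_P(dP'/dP)^2=(1-\beta^2)^{-d/2}\le e^{\beta^2d}.$$

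Put $t=2\beta^2d$. The Cauchy-Schwarz inequality and (22) give

$$P'(g\le-t,\ u_a\le-t)\le e^{-\beta^2d/2+o(d)}.$$

Under $P'$, the mean of $u_a(x)$ is

$$-\beta\tau/2-\Gamma\le-\beta d/4+\beta^2d\le-t-\beta d/8.$$

Since $x-a=Q^{-1}x-B^{1/2}z'$, the variable $u_a(x)+\Gamma$ is a quadratic form of bounded norm in the standardized Gaussian coordinates. By (21), $P'(u_a>-t)\le2e^{-c\beta^2d}$. Adding the two probabilities proves the lemma. ∎

### 5.3. Few Weight Vectors Have Low Energy

Fix a small $\eta\in(0,1/4)$, and set $s=1-\eta$. Define

$$S=\{i:\mathcal E(w_i)\le(1-\eta/2)\tau\},$$

$$A=\{x:\mathcal E(x)\ge d-\eta\tau/4\},\qquad A'=\{x:\mathcal E(x)\le sd+\eta\tau/4\}.$$

For $i\in S$, the mean of $\mathcal E(w_i+z)$ is

$$\mathcal E(w_i)+d-\tau\le d-\eta\tau/2.$$

For $i\notin S$, the mean of $\mathcal E(w_i+\sqrt s\,z)$ is at least $sd+\eta\tau/2$. By (19) and (21), each of the following four probabilities is therefore at most $2e^{-c_1\eta^2d}$:

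$$\begin{gathered}P_1(A^c),\qquad P(w_i+z\in A)\quad(i\in S),\\P_s(A'^c),\qquad P(w_i+\sqrt s\,z\in A')\quad(i\notin S).\end{gathered}\tag{23}$$

Put $t=c_1\eta^2d/2$. For $i\in S$, equation (20) gives

$$P_1(V_i\cap A\cap\{g>-t\})\le\frac{e^t}nP(w_i+z\in A)\le\frac2ne^{-t}.$$

Summing over these cells, we obtain

$$|S|p_{\min}\le P_1(A^c)+P_1(g\le-t)+2e^{-t}.$$

Apply Lemma 3 with $\beta=\sqrt{c_1}\,\eta/2$. This is allowed if $\eta$ is small and $\varepsilon\le c_1\eta^2/4$. Using (19), we conclude that

$$|S|\le n\,e^{-c_2\eta^2d}\tag{24}$$

for some $0<c_2\le c_1$.

### 5.4. Inputs of Reduced Amplitude

Set

$$c_3=c_2/5,\qquad\varepsilon=c_3\eta^2,\qquad t'=\varepsilon d.$$

This choice satisfies the preceding restriction on $\varepsilon$. We show that most inputs drawn from $P_s$ are poorly represented. The weights in $S$ are too few to serve them, and the other weights have too much energy.

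Since $1\le1/s\le2$, equations (18) and (20) give

$$P_s(A'\cap\{u_{w_i}>-t'\})\le\frac{e^{3\varepsilon d}}nP(w_i+\sqrt s\,z\in A').$$

Sum over $i$ and use (23) and (24). For large $n$,

$$P_s(g>-t')\le2e^{-c_1\eta^2d}+e^{3\varepsilon d}\Big(\frac{|S|}n+2e^{-c_1\eta^2d}\Big)\le e^{-c_3\eta^2d}.\tag{25}$$

To compare this with Lemma 2, let $a$ have independent centered Gaussian coordinates with variances $(s\lambda_j-1)_+$. Then $x=a+z$ has a Gaussian law $\Pi$ with variances $\max(s\lambda_j,1)$.

The laws $\Pi$ and $P_s$ differ only in the coordinates with $s\lambda_j<1$. By regular variation, the number of these is $(1-s^{1/b}+o(1))d\le2\eta d$. In each such coordinate the variance ratio $y$ lies in $[1,1/s]$. Its contribution to the relative entropy is

$$\tfrac12(y-1-\log y)\le\tfrac14(y-1)^2\le\eta^2.$$

Thus $\mathrm{KL}(\Pi\|P_s)\le2\eta^3d$.

For every event $F$, data processing gives

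$$\Pi(F)\log\frac1{P_s(F)}\le\mathrm{KL}(\Pi\|P_s)+\log2.$$

Choose $\eta<c_3/10$. Then (25) implies, for large $n$, that

$$\Pi(g>-t')\le\frac{2\eta^3d+\log2}{c_3\eta^2d}\le\frac14.\tag{26}$$

Finally, $u_a(x)=\frac12\mathcal E(x)-\frac12|z|^2-\Gamma$ has variance $O(d)$. At least half the coordinates satisfy $s\lambda_j\ge1$, so its mean is

$$\frac12\sum_{j\le d}\big(\max(s,1/\lambda_j)-1\big)-\Gamma\le-\frac{\eta d}4+\varepsilon d.$$

For small $\eta$ this is at most $-t'-\eta d/8$. By Chebyshev's inequality, $u_a(x)\le-t'$ with probability tending to one. Together with (26), this gives

$$P\big(g(x)\le-t',\ u_a(x)\le-t'\big)\ge\tfrac12.$$

Lemma 2 bounds the same probability by $e^{-\varepsilon d+o(d)}$, a contradiction.

Every restriction on $\eta$ depended only on $b$. We have shown that $\log n\le(b/2-\varepsilon+o(1))d$, which proves the left inequality of (6) with $\delta_b=2\varepsilon/b$. ∎

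## 6. RELATED ALGORITHMS

### 6.1. Principal Points and Functional Quantization

Minimizers of (2) are called principal points in statistics and optimal quantizers in coding. Tarpey et al. (1995) proved that an equilibrium spans an invariant subspace of $Q$, and that a global minimizer spans a leading one. Luschgy and Pagès (2002) proved the corresponding statements for Gaussian processes.

Theorem 1 extends the second statement to all stable equilibria. Its main use here is (9), which relates the cutoff to the boundary of a single cell. This lets Theorem 2 show that the weights beyond the cutoff are exactly zero.

The comparison of insertion and deletion in Lemma 1 is an established method in quantization (Graf, Luschgy, & Pagès, 2012). It is also the basis of algorithms that relocate the least useful unit (Fritzke, 1997). Identity (20) is the usual change of measure for the Gaussian test channel of rate-distortion theory. Section 5 combines these tools by inserting a unit along an unused eigenvector and testing it on inputs of reduced amplitude.

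### 6.2. Soft Competition

Ritter and Schulten (1988) studied the instability through which a Kohonen map enters an unused input dimension. In deterministic annealing, a cluster splits when its largest variance crosses a threshold set by the temperature (Rose, Gurewitz, & Fox, 1990). There the threshold comes from an external parameter. For rule (1) it is $1/\|L\|$, which is generated by the network itself.

### 6.3. Normalized Weights

Sanger's comparison also included networks, such as that of Barrow (1987), in which the weights have unit length and the largest output wins. The leading-eigenspace conclusion of Theorem 1 holds at every local maximum of $E\max_iw_i\cdot x$ with distinct unit weights.

Indeed, at such a point $E[x1_{V_i}]=\nu_iw_i$ for some multipliers $\nu_i$. Multiplying (7) by $w_{ij}/\lambda_j$ and summing over $j$ shows that $\nu_i>0$. If $e_j$ is unused, the perturbation $\sqrt{1-t^2v_i^2}\,w_i+tv_ie_j$ gives

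$$\lambda_j\sum_{i<k}|\omega_{ik}|(v_i-v_k)^2\le\sum_i\nu_iv_i^2.$$

Section 2 then applies with $\nu_i$ in place of $p_i$. Theorems 2 and 3 are proved only for rule (1).

## 7. EXAMPLES

### 7.1. Signal Coding

For Brownian motion on $[0,1]$, the eigenvalues are $\lambda_j=(\pi(j-1/2))^{-2}$. The previously known lower bound was $(1/2-o(1))\log n$, and the conjecture was $d\sim\log n$. Theorem 3 shows that every optimal quantizer satisfies, for large $n$,

$$(1+\delta_2)\log n\le d\le(\sqrt6+o(1))\log n.$$

The upper bound has a consequence for code design. One can pass the signal through a Karhunen-Loève layer with $O(\log n)$ outputs and then optimize $n$ code vectors in that space. The resulting code is exactly optimal for the original signal.

### 7.2. Receptive Fields

Sanger trained GHA on white noise smoothed by a Gaussian of standard deviation 3 pixels and multiplied by a Gaussian window of standard deviation 6 pixels. In the continuous version of this model, the correlation between positions $r$ and $r'$ is proportional to

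$$\exp\Big(-\frac{|r|^2+|r'|^2}{72}-\frac{|r-r'|^2}{36}\Big).$$

By Mehler's formula, the eigenfunctions are Hermite functions. The eigenvalues are proportional to $q^k$, with multiplicity $k+1$, where $q=2/(3+\sqrt5)$. Theorem 3(a) applies with $\alpha=1/2$ and $\mu=\sqrt2\log(1/q)$, giving

$$d\sim\Big(\frac{3\sqrt2\,\log n}{\log(1/q)}\Big)^{2/3}\approx2.69\,(\log n)^{2/3}.$$

Every receptive field of a swap-optimal winner-take-all layer is thus a linear combination of this small number of leading GHA masks.

## CONCLUSION

For Gaussian input, the relation that Sanger suspected holds for the spaces spanned by the weights. A stable winner-take-all layer responds to the same subspace as a trained GHA layer of some width $d$. The two widths are very different: under a power-law spectrum, an optimal competitive layer needs exponentially many units in $d$ to use $d$ eigenvectors.

Water-filling predicts $d$ correctly to first order for stretched-exponential spectra. For power laws it predicts the order of $d$ but underestimates the constant. We have not computed $\delta_b$, and we do not know whether $d/\log n$ has a limit. It also remains open whether $p_{\min}$ in (4) can be replaced by a power of $1/n$ at every stable equilibrium.
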